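# Logarithmic convergence rates for bagged nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Summary.** When the sampling fraction is held fixed, the risk of the bagged nearest neighbour classifier has a limit, found by Hall and Samworth, which improves on the unbagged risk only below a threshold of 69% (with replacement) or 50% (without replacement). We determine how accurate this limit is. Consider uniformly Lipschitz densities with bounded first moments, fractions between a positive constant and the threshold, and resample sizes within a sufficiently large constant of their nominal values. The largest error of the limit at sample size $n$ is then asymptotic to $1/(e\log_2 n)$, although without bagging it is polynomially small. At a given fraction the largest error has exact order $(\log n)^{-r}$, if $r$ is the least number of neighbours that can carry exactly half of the limiting vote. Such fractions are dense, but outside a set of Hausdorff dimension 0 the rate is polynomial. Slow convergence also affects fixed populations: for any two distinct normal densities, no polynomial rate holds on a residual set of fractions below the threshold. A related lower bound is given for the effect of using finitely many resamples.

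*Keywords*: Bagging; Bernoulli convolution; Classification error; Half-sampling; Lower bound; Rate of convergence; Sampling fraction

## 1. Introduction

Breiman (1996) observed that the ordinary bootstrap leaves the nearest neighbour classifier unchanged under bagging, because the nearest neighbour appears in most resamples. Hall and Samworth (2005) described what happens with smaller resamples. If the sampling fraction converges, the risk converges to an explicit quantity which depends on the resample sizes only through the limiting fraction. This limit equals that of the unbagged rule unless the fraction is below $\log 2\approx0.69$, for resampling with replacement, or below $\frac12$, for resampling without replacement.

Their theorem has no error term, and other work suggests that a polynomial one should be available. For smooth populations and fixed $k$, the risk of the $k$-nearest-neighbour rule approaches its limit as a power of $n$; see Cover (1968), Psaltis *et al.* (1994) and Snapp and Venkatesh (1998). When the sampling fraction tends to 0 suitably, polynomial rates for bagged nearest neighbour methods were obtained by Biau *et al.* (2010) in regression and by Samworth (2012) in classification. We know of no corresponding result for a fixed fraction.

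We show that no such error term holds in general. Over a class of Lipschitz densities, and for fractions bounded away from 0, the best bound is asymptotic to $1/(e\log_2 n)$. It is attained at the thresholds, by infinitely differentiable, compactly supported densities. There the limit predicts no benefit from bagging, but taking two fewer observations from each sample can lower the risk by this amount.

Below the thresholds the rate depends on an arithmetic property of the fraction, namely how few neighbours can carry almost exactly half of the vote. We give upper and lower bounds in terms of this number. We also characterize the individual pairs of populations for which a polynomial rate can fail. They include the normal location example that Hall and Samworth used for illustration.

The mechanism is as follows. The weight of the $j$th neighbour decreases geometrically in $j$, and a finite sample perturbs the weights by about $1/n$. The perturbation matters if a few neighbours from the locally rarer class carry half of the vote, and all the others up to a rank of order $\log n$ are from the commoner class. Where the rarer class has probability about $1/\log n$, this configuration has only logarithmically small probability.

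The limiting vote has a biased Bernoulli convolution as its law. It is known that such laws can have small local dimension at points with atypical digit frequencies (Jordan *et al.*, 2011), and that their local behaviour is connected with counting expansions in non-integer bases (Feng and Sidorov, 2011). We borrow both ideas, but need estimates at the single point $\frac12$ that are uniform as the bias becomes extreme. Fu (2026) studied dependence on the contraction parameter for unbiased convolutions and Hölder observables, a setting which excludes the majority vote.

Section 2 gives definitions. Sections 3, 4 and 5 treat worst case errors, fixed populations and finite simulation respectively. Proofs are in Appendix A.

## 2. Definitions and basic properties

### 2.1. The bagged classifier and its limiting risk

The populations $\Pi_X$ and $\Pi_Y$ have densities $f$ and $g$ on Euclidean space $\mathbb R^d$, and prior probabilities $p$ and $1-p$, where $0<p<1$. We observe independent samples of sizes $m$ and $n$, where $m=m(n)$ satisfies $m/(m+n)=p+O(n^{-1})$. Let $Z$ be an independent point with density $h=pf+(1-p)g$, and put

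$$q(z)=pf(z)/h(z),\qquad \theta=\min\{q(Z),1-q(Z)\}.$$

Resamples of sizes $m_1$ and $n_1$ are drawn independently from the two samples, both with or both without replacement. The *vote* $\pi$ is the probability, given $Z$ and the data, that the resampled point nearest to $Z$ comes from $\Pi_X$. The infinite simulation bagged classifier chooses $\Pi_X$ when $\pi>\frac12$. Its risk is

$$\mathrm{err}_n=E\big[q(Z)+\{1-2q(Z)\}I(\pi>\tfrac12)\big].\tag{2.1}$$

For a sampling fraction $l$, put $\rho=e^{-l}$ with replacement and $\rho=1-l$ without replacement. Given $Z$, let $J_1,J_2,\ldots$ be independent Bernoulli variables with mean $q(Z)$, and define

$$w_j=(1-\rho)\rho^{j-1},\qquad S=S(\rho)=\sum_{j\ge1}w_jJ_j .$$

Theorem 2 of Hall and Samworth (2005) states that, if $f$ and $g$ are continuous and $m_1/m$ and $n_1/n$ tend to $l$, with $0<\rho<1$, then $\mathrm{err}_n$ tends to

$$\mathrm{err}_{\rm bagg}(\rho)=E\big[q(Z)+\{1-2q(Z)\}I(S>\tfrac12)\big].\tag{2.2}$$

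For $\rho\le\frac12$ this is the limiting nearest neighbour risk, $\mathrm{err}_{\rm NN}=E\{2\theta(1-\theta)\}$. Both thresholds correspond to $\rho=\frac12$.

### 2.2. Error of the limit

Let $\mathcal F$ be the class of pairs $(f,g)$ such that each density has Lipschitz constant and first absolute moment at most $M$. We take $M$ so large that two infinitely differentiable densities $\psi_0$ and $\psi_1$, with disjoint compact supports, satisfy these conditions.

Fix an arbitrary $\bar\rho\in(\frac12,1)$. Unless otherwise stated, $\frac12\le\rho\le\bar\rho$. Call $(m_1,n_1)$ a *rounding* of $l$ if

$$|m_1-lm|\le K,\qquad |n_1-ln|\le K .$$

Here $K$ is fixed and at least $K_0$, where $K_0\ge2$ depends only on $p$ and $\bar\rho$ and is chosen in Appendix A.1. The worst case error of the limit is

$$\Delta_n(\rho)=\sup_{(f,g)\in\mathcal F}\ \max_{\text{roundings}}\ |\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)| .$$

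For the $k$-nearest-neighbour rule with fixed $k$, the analogous supremum over $\mathcal F$ is polynomially small, by lemma 1 in Appendix A.1. Slower rates are therefore due to bagging.

### 2.3. Tied votes

For a finite set $A$ of positive integers, write $S_A(\rho)=\sum_{j\in A}w_j$, and define

$$s(\rho,\varepsilon)=\min\{|A|:\ |S_A(\rho)-\tfrac12|\le\varepsilon\}.$$

If $S_A(\rho)=\frac12$, we call $A$ a *tie set* and $\rho$ a *tie point*. The *order* of a tie point is the least size of a tie set.

Since $S_A(\rho)\le1-\rho^{|A|}$, with equality for $A=\{1,\ldots,|A|\}$, the number $2^{-1/r}$ is a tie point of order $r$. With replacement, orders 1, 2 and 3 thus occur at fractions of about 69%, 35% and 23%.

## 3. Worst case rates

### 3.1. Main results

*Theorem 1.* There are constants $C,\gamma>0$ such that, for all sufficiently large $n$ and all $\rho\in[\frac12,\bar\rho]$,

$$\Delta_n(\rho)\ge\Big(\frac{s}{C\log n}\Big)^{s}-Cn^{-\gamma}\quad\text{for } s=s(\rho,1/n),\tag{3.1}$$

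$$\Delta_n(\rho)\le\Big(\frac{Cs}{\log n}\Big)^{s}+Cn^{-\gamma}\quad\text{for every integer } 1\le s\le s(\rho,C/n).\tag{3.2}$$

Inequality (3.1) remains true if $\mathrm{err}_{\rm bagg}(\rho)$ is replaced, in the definition of $\Delta_n$, by any function of $(f,g,\rho,n)$.

The last statement shows that no correction term based on the nominal fraction can remove the error. The next result classifies the fractions. Let $\mathcal E$ be the set of $\rho\in[\frac12,1)$ for which

$$\liminf_{\varepsilon\downarrow0}\ s(\rho,\varepsilon)/\log(1/\varepsilon)=0 .$$

*Corollary 1.*

(a) If $\rho$ is a tie point of order $r$, then $\Delta_n(\rho)\asymp(\log n)^{-r}$. Tie points are dense in $[\frac12,1)$.

(b) If $\rho$ is not a tie point, then $\Delta_n(\rho)=o\{(\log n)^{-k}\}$ for every $k$.

(c) We have $\Delta_n(\rho)=O(n^{-\delta})$ for some $\delta>0$ if and only if $\rho\notin\mathcal E$. The set $\mathcal E$ has Hausdorff dimension 0.

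(d) If $\rho>\frac12$ is rational, then $\Delta_n(\rho)=O[\exp\{-c(\log\log n)^2\}]$ for some $c>0$.

Part (d) covers, for example, subsamples of one third of the data. We do not know whether the rate is polynomial in that case.

### 3.2. The 69% and 50% thresholds

Let $\rho=\frac12$, so that $l=\log2$ or $l=\frac12$. If $m_1=\lfloor lm\rfloor+1$ and $n_1=\lfloor ln\rfloor+1$, every observation is resampled with probability above $\frac12$. The bagged classifier is then exactly the nearest neighbour classifier. Consider instead

$$m_1=\lfloor lm\rfloor-1,\qquad n_1=\lfloor ln\rfloor-1.\tag{3.3}$$

Define $G(x)=E\{(1-2\theta)\theta(1-\theta)^x\}$. Note that $G(0)$ is the excess of $\mathrm{err}_{\rm NN}$ over the Bayes risk.

*Theorem 2.* There are constants $C,\gamma>0$ such that, for the resample sizes (3.3), all sufficiently large $n$ and all $(f,g)\in\mathcal F$,

$$G(\log_2n+C)-Cn^{-\gamma}\le\mathrm{err}_{\rm NN}-\mathrm{err}_n\le G(\log_2n-C)+Cn^{-\gamma}.\tag{3.4}$$

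Moreover,

$$\sup_{1/2\le\rho\le\bar\rho}\Delta_n(\rho)\sim\Delta_n(\tfrac12)\sim\frac1{e\log_2n}.\tag{3.5}$$

The constant in expression (3.5) does not depend on the dimension, the priors or the type of resampling. To indicate the scale of the effect, suppose that $\theta$ is identically 0.05. The ratio $G(\log_2n)/G(0)$, which approximates the proportion of the nearest neighbour regret that is removed, equals 0.60, 0.36 and 0.22 at $n=10^3$, $10^6$ and $10^9$. Its limit is 0.

Evaluating formula (2.2) at the realized fraction does not cure the problem. Take $p=\frac12$, $m=n$ and $m_1=n_1=\lfloor n\log2\rfloor$, with replacement, and put $\rho^*=\exp(-m_1/n)$. For infinitely many $n$, the difference $\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho^*)$ satisfies the two bounds in expression (3.4); see Appendix A.4.

## 4. Fixed populations

In Section 3 the least favourable densities may change with $n$. For a fixed pair, the deciding condition is

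$$P(0<\theta<\eta)>0\quad\text{for every }\eta>0.\tag{4.1}$$

Equivalently, $\log(f/g)$ is unbounded on the set where both densities are positive. Any two distinct normal densities have this property. Put

$$\Lambda_k(x)=E\{\theta^k(1-\theta)^x\}.$$

At a tie point of order $r$, let $\omega$ denote the number of tie sets of size $r$. This number is finite.

*Theorem 3.* Fix $(f,g)\in\mathcal F$.

(a) If condition (4.1) fails, then $\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)=O(n^{-\delta})$ for some $\delta>0$, uniformly over $\rho\in[\frac12,\bar\rho]$ and over roundings.

(b) Suppose that condition (4.1) holds and that $\rho$ is a tie point of order $r$. Put $\lambda_n=\omega\Lambda_r\{\log n/\log(1/\rho)\}$. Then $n^\delta\lambda_n\to\infty$ for every $\delta>0$, and

$$\{\tfrac12+o(1)\}\lambda_n\le\max_{\text{roundings}}|\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)|\le\{1+o(1)\}\lambda_n .$$

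For $\rho=\frac12$ and the resample sizes (3.3), $\mathrm{err}_{\rm NN}-\mathrm{err}_n\sim\Lambda_1(\log_2n)$.

(c) Suppose that condition (4.1) holds, and take $m_1=\lfloor lm\rfloor$ and $n_1=\lfloor ln\rfloor$. For all $l$ in a residual subset of the interval between 0 and the threshold,

$$\limsup_{n\to\infty}\ n^\delta|\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)|=\infty\quad\text{for every }\delta>0 .$$

Thus, under condition (4.1) and with the most natural rounding, every interval of fractions below the threshold contains uncountably many at which no polynomial rate holds. By corollary 1, these fractions nevertheless form a set of dimension 0.

In the first example of Hall and Samworth (2005), the populations are $N(0,1)$ and $N(\mu,1)$. Taking $\mu>0$ and $p=\frac12$, we obtain at every tie point

$$\lambda_n=\exp\Big[-\{1+o(1)\}\frac{(\log\log n)^2}{2\mu^2}\Big].\tag{4.2}$$

## 5. Finitely many resamples

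Let $\mathrm{err}_{n,B}$ be the risk when the majority is taken over an odd number $B$ of independent resamples. Cannings and Samworth (2017) and Lopes (2020) showed that the expected error of a randomized ensemble, given the training data, is within $O(1/B)$ of its infinite simulation value when the distribution of the vote is smooth at the decision threshold. It is also known that additional voters need not reduce classification error; see Mattei and Garreau (2025). At a tie point the limiting vote is far from smooth, and we have the following result.

*Theorem 4.* Let $(f,g)\in\mathcal F$ satisfy condition (4.1), and let $\rho$ be a tie point of order $r$. If $B\to\infty$ through odd values, with $B\le n$, then uniformly over roundings

$$\mathrm{err}_{\rm bagg}(\rho)-\mathrm{err}_{n,B}\sim\frac\omega2\,\Lambda_r\Big\{\frac{\log B}{2\log(1/\rho)}\Big\}.$$

The right-hand side is positive and decreases more slowly than any power of $B$.

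In particular, for distinct normal populations, exact half-sampling with $B$ resamples improves on $\mathrm{err}_{\rm NN}$ by $B^{-o(1)}$ in this regime. The infinite simulation limit gives no improvement.

## Appendix A: Technical details

In Appendices A.1–A.4, constants do not depend on $n$, on $(f,g)\in\mathcal F$ or on $\rho\in[\frac12,\bar\rho]$, except where a particular $\rho$ is fixed. Throughout, $n$ is sufficiently large.

### A.1. Approximating the marks and the vote

Let $\xi_j$ be 1 or 0 according as the $j$th nearest training point to $Z$ is from $\Pi_X$ or $\Pi_Y$. Put $a_j=\xi_1+\dots+\xi_j$, $b_j=j-a_j$ and $L=\lceil(\log n)^2\rceil$. The first lemma is a quantitative form of the approximation in Appendix A.1 of Hall and Samworth (2005).

*Lemma 1.* The marks $\xi_j$ and the variables $J_j$ can be coupled, given $Z$, so that the event $\mathcal G=\{\xi_j=J_j\text{ for all }j\le L\}$ has probability $1-O(n^{-\gamma})$, where $\gamma=1/\{4d(d+1)\}$.

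*Proof.* Put $\tau=n^{-1/(4d)}$. For $R>0$ we have $P\{h(Z)<\tau\}\le M/R+C\tau R^d$. The choice $R=\tau^{-1/(d+1)}$ makes this $O(n^{-\gamma})$.

Now condition on $Z=z$, where $h(z)\ge\tau$. On the ball of radius $\tau^2$ about $z$ we have $h\ge\tau/2$. The expected number of training points in this ball is at least $cn\tau^{2d+1}\ge cn^{1/4}$. By Chebyshev's inequality it contains at least $L$ points, except with probability $O(n^{-1/4})$.

Densities with Lipschitz constant $M$ are uniformly bounded. Hence, for $t\le\tau^2$, the distances from $z$ to observations from the two populations have hazard rates

$$H_X(t)=\sigma(t)\{f(z)+O(\tau^2)\},\qquad H_Y(t)=\sigma(t)\{g(z)+O(\tau^2)\},$$

where $\sigma(t)$ is the surface measure of a sphere of radius $t$. Let $j\le L$. Given the first $j-1$ marks and the first $j$ distances, the last being $t\le\tau^2$, the probability that $\xi_j=1$ is

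$$\frac{(m-a_{j-1})H_X(t)}{(m-a_{j-1})H_X(t)+(n-b_{j-1})H_Y(t)}=\frac{pf(z)+O(\tau^2)}{h(z)+O(\tau^2)}=q(z)+O(\tau).$$

Generate distances and marks successively, obtaining $\xi_j$ by comparing its conditional probability with an independent uniform variable $U_j$. Put $J_j=I\{U_j\le q(z)\}$ for all $j\ge1$. The conditional probability that $\mathcal G$ fails is $O(L\tau+n^{-1/4})=O(n^{-\gamma})$. ∎

This coupling does not involve the resample sizes. We use it from now on, and allow $\gamma$ to be reduced.

*Lemma 2.* There is a constant $C_1$ such that, on $\mathcal G$, every rounding satisfies

$$|\pi-S|\le C_1/n.\tag{A.1}$$

If $K\ge K_0(p,\bar\rho)$, there are two non-random roundings whose votes satisfy

$$\pi^+\ge S+3/n,\qquad\pi^-\le S-3/n\qquad\text{on }\mathcal G\cap\{|S-\tfrac12|\le\tfrac14\}.\tag{A.2}$$

*Proof.* As in equation (A.3) of Hall and Samworth (2005),

$$\pi=\sum_j\rho_1\cdots\rho_{j-1}(1-\rho_j)\xi_j,$$

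where $\rho_j$ is the probability that the $j$th neighbour is omitted from the resample, given that all nearer ones are omitted. If $j\le L$ and $\xi_j=1$, then $\rho_j$ equals

$$\{1-1/(m-a_{j-1})\}^{m_1}\quad\text{or}\quad1-m_1/(m-a_{j-1}),$$

with or without replacement respectively. The case $\xi_j=0$ is analogous.

Write $m_1=lm+u$ and $n_1=ln+v$. Let $\kappa=\rho$ with replacement and $\kappa=1$ without, and put $x=\rho-\kappa u/m$ and $y=\rho-\kappa v/n$. For $j\le L$, $\rho_j$ equals $x+O(j/n)$ if $\xi_j=1$ and $y+O(j/n)$ if $\xi_j=0$. The implied constants do not depend on $K$, provided that $n$ is large in terms of $K$. All these numbers are at most $\tilde\rho=(1+\bar\rho)/2$.

Let $V(x,y)$ be the infinite series obtained from that for $\pi$ by replacing $\xi_j$ with $J_j$, and $\rho_j$ with $x$ or $y$ according as $J_j=1$ or 0. On $\mathcal G$, the $j$th terms of the two series differ by $O(j^2\tilde\rho^{\,j}/n)$ for $j\le L$, and both tails are at most $\tilde\rho^{\,L}$. Thus $\pi=V(x,y)+O(1/n)$.

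With $a_j$ and $b_j$ now computed from $J$,

$$V(x,y)=(1-x)\sum_jx^{a_{j-1}}y^{b_{j-1}}J_j=1-(1-y)\sum_jx^{a_{j-1}}y^{b_{j-1}}(1-J_j).$$

The first and second derivatives of $V$ are uniformly bounded on $[0,\tilde\rho]^2$, and $V(\rho,\rho)=S$. Taylor expansion gives

$$|\pi-S-\kappa(u\alpha/m-v\beta/n)|\le C_0/n,$$

where $C_0$ depends only on $p$ and $\bar\rho$, and

$$\alpha=(1-\rho)\sum_{i<j}J_i(1-J_j)\rho^{j-2},\qquad\beta=(1-\rho)\sum_{i<j}(1-J_i)J_j\rho^{j-2}.$$

These coefficients are non-negative and bounded, which proves inequality (A.1).

Choose $j_0$ with $\bar\rho^{\,j_0}<\frac14$. If $|S-\frac12|\le\frac14$, then $J_1,\ldots,J_{j_0}$ are not all equal, so $\alpha+\beta\ge(1-\bar\rho)2^{-j_0}$. For $\pi^+$ take $u\ge K-1$ and $v\le1-K$, and for $\pi^-$ reverse the signs. Since $\kappa\ge\frac12$, expression (A.2) follows when $K_0$ is large enough. ∎

Equations (2.1) and (2.2) and the two lemmas give

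$$|\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)|\le P(|S-\tfrac12|\le C_1/n)+O(n^{-\gamma}).\tag{A.3}$$

### A.2. Counting near ties

Fix an integer $D$ with $\bar\rho^{\,D}\le(1-\bar\rho)/4$, so that

$$w_j\ge4\rho^{j+D-1}.\tag{A.4}$$

For $0<\varepsilon<1$, let $N=\lfloor\log\varepsilon/\log\rho\rfloor$. Then $\varepsilon\le\rho^N<2\varepsilon$ and $\rho^{N+1}<\varepsilon$. Write $P_q$ for the law of independent Bernoulli$(q)$ variables $J_j$, and put $A(J)=\{j\le N:J_j=1\}$. Observe that

$$|S-\tfrac12|\le\varepsilon\quad\text{implies}\quad|S_{A(J)}-\tfrac12|\le3\varepsilon.\tag{A.5}$$

*Lemma 3.* For $q\le1/(4D)$ and $k\ge1$,

$$P_q\{|S-\tfrac12|\le\varepsilon,\ |A(J)|\ge k\}\le2(2Dq)^k(1-q)^N.\tag{A.6}$$

For all $q\le\frac12$,

$$P_q(|S-\tfrac12|\le\varepsilon)\le(1-q)^{\lfloor N/D\rfloor}.\tag{A.7}$$

*Proof.* We first show that at most $D^i$ sets of size $i$ can occur as $A(J)$ when $|S-\frac12|\le\varepsilon$. Choose the elements in increasing order, and let $x$ be $\frac12$ minus the weight already chosen. The next element $j$ must satisfy

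$$w_j-\varepsilon\le x\le\rho^{j-1}+\varepsilon .$$

If both $j$ and $j'$ were possible, with $j+D\le j'\le N$, we would have $w_j\le\rho^{j'-1}+2\varepsilon\le3\rho^{j+D-1}$, contradicting inequality (A.4). There are therefore at most $D$ choices at each step. Summing $D^iq^i(1-q)^{N-i}$ over $i\ge k$ proves inequality (A.6).

Next condition on all the $J_j$ except those with $j=1+iD$, where $0\le i<\lfloor N/D\rfloor$. Two assignments of the remaining variables that first differ at $j$ give values of $S$ separated by at least

$$w_j-\rho^{j+D-1}\ge3\rho^N>2\varepsilon .$$

At most one assignment can give $|S-\frac12|\le\varepsilon$, which proves inequality (A.7). ∎

The count shows that there are at most $D^i$ tie sets of size $i$. Inequality (A.7) and symmetry show that $P_q(S=\frac12)=0$ for every $q$, the cases $q=0,1$ being trivial. By dominated convergence, $\mathrm{err}_{\rm bagg}$ is continuous on $[\frac12,1)$.

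We also use the following compactness property. Any sequence of sets of size at most $k$ has a subsequence of the form $A\cup A_i'$, where $A$ is fixed and $\min A_i'\to\infty$, with the convention $\min\emptyset=\infty$. If the weights of the sets tend to $\frac12$, then $A$ is a tie set. Consequently, as $\varepsilon\downarrow0$, $s(\rho,\varepsilon)$ is eventually equal to $r$ at a tie point of order $r$, and tends to infinity at any other point.

*Lemma 4.* For each $\rho\in[\frac12,1)$, some 0–1 sequence has $S(\rho)=\frac12$. Every open subinterval of $(\frac12,1)$ contains a point $\rho$ having a tie set $A$ with $S_A'(\rho)>0$.

*Proof.* The first statement is clear for $\rho=\frac12$. For $\rho>\frac12$ we use the greedy expansion of Rényi (1957). Put $R_0=\frac12$, and define

$$J_j=I(R_{j-1}\ge w_j),\qquad R_j=R_{j-1}-w_jJ_j,\qquad x_j=R_j/\rho^j .$$

If $J_j=0$, then $x_j<(1-\rho)/\rho<1$. If $J_j=1$ and $x_{j-1}<1$, then $x_j<x_{j-1}$. Hence $0\le x_j<1$ for all $j$, and $S(\rho)=\frac12$. Differentiating with the digits held fixed,

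$$\rho S'(\rho)=\sum_{j\ge1}R_j-\frac{\rho}{2(1-\rho)}=\sum_{j\ge1}\rho^j(x_j-\tfrac12).$$

If $\rho\ge\frac23$, then $x_j<\frac12$ for all $j\ge1$, so $S'(\rho)<0$. If $\frac12<\rho<\frac23$, then $x_j\le(1-\rho)/\rho$ for all $j$, and $R_1=\rho-\frac12$. In that case

$$\rho S'(\rho)\le2\rho-\frac12-\frac{\rho}{2(1-\rho)}=-\frac{(2\rho-1)^2}{2(1-\rho)}<0 .$$

The series with digits $1-J_j$ therefore equals $\frac12$ at $\rho$ and has positive derivative there. Its finite truncations converge locally uniformly, together with their derivatives. Long truncations thus take the value $\frac12$, with positive derivative, arbitrarily close to $\rho$. ∎

### A.3. Proofs of theorem 1 and corollary 1

*Upper bound.* Take $\varepsilon=C_1/n$, so that $N\ge\log n$, and let $1\le s\le s(\rho,3\varepsilon)$. By symmetry it suffices to bound $P_q(|S-\frac12|\le\varepsilon)$ for $q\le\frac12$. If $q\le1/(4D)$, expressions (A.5) and (A.6) give the bound

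$$2(2Dq)^se^{-qN}\le2\{2Ds/(eN)\}^s\le(2Ds/\log n)^s .$$

For larger $q$, inequality (A.7) gives $O(n^{-1/(4D^2)})$. Inequality (A.3) now proves inequality (3.2).

*Lower bound.* Given $0\le q_0<p<q_1\le1$, put

$$h=\frac{q_1-p}{q_1-q_0}\psi_0+\frac{p-q_0}{q_1-q_0}\psi_1,\qquad f=\frac{qh}p,\qquad g=\frac{(1-q)h}{1-p},\tag{A.8}$$

where $q=q_i$ on the support of $\psi_i$. Both $f$ and $g$ are mixtures of $\psi_0$ and $\psi_1$, so $(f,g)\in\mathcal F$.

Let $A$ attain $s=s(\rho,1/n)$, and put $N_1=\lceil\log n/\log(1/\rho)\rceil$. Truncating the sequence in lemma 4 shows that $1\le s\le N_1$. Use construction (A.8) with $q_0=ps/(4N_1)$ and $q_1=1$. Then $q_0\le\frac14$ and $P\{q(Z)=q_0\}\ge1-p$.

Consider $I(\pi^+>\frac12)-I(\pi^->\frac12)$ on $\mathcal G$. It vanishes if $|S-\frac12|>\frac14$, by inequality (A.1), and in particular if $q(Z)=1$. Otherwise it is non-negative, by expression (A.2). It equals 1 if $J_j=I(j\in A)$ for all $j\le N_1$, because then $|S-\frac12|\le2/n$. The risks of the two roundings therefore differ by at least

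$$\frac{1-p}2\,q_0^s(1-q_0)^{N_1}-O(n^{-\gamma})\ge\frac{1-p}2\Big(\frac{ps}{7N_1}\Big)^s-O(n^{-\gamma}),$$

where we used $1-q_0\ge e^{-2q_0}$. Any real number differs from one of the two risks by at least half this amount. Since $N_1=O(\log n)$ and $s\ge1$, theorem 1 follows. ∎

*Parts (a) and (b) of corollary 1.* These follow from theorem 1, the compactness property and lemma 4.

*Part (c).* If $\rho\notin\mathcal E$, apply inequality (3.2) with $s=\lfloor\eta\log n\rfloor$ for a sufficiently small $\eta>0$. If $\rho\in\mathcal E$, then $s(\rho,1/n)=o(\log n)$ along a subsequence, on which inequality (3.1) gives $\Delta_n(\rho)\ge n^{-o(1)}$.

For the dimension we use a standard argument for power series with bounded coefficients; compare Borwein *et al.* (1999). Write $2S_A(\rho)-1=(1-\rho)F_A(\rho)$, where the power series $F_A$ has coefficients $\pm1$. Then $|F_A(0)|=1$, and $|F_A(\zeta)|\le1/(1-|\zeta|)$ in the unit disc.

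By Jensen's formula, $F_A$ has at most $k=k(\bar\rho)$ zeros $\zeta_i$ in the open disc of radius $\tilde\rho$. Divide $F_A$ by the corresponding Blaschke product for that disc. The quotient has no zeros there, has modulus at most $1/(1-\tilde\rho)$, and has modulus at least 1 at the origin. By Harnack's inequality its modulus is at least $c(\bar\rho)>0$ on $[0,\bar\rho]$. Hence

$$|F_A(\rho)|\ge c(\bar\rho)\prod_i(|\rho-\zeta_i|/2).$$

It follows that $\{\rho\in[\frac12,\bar\rho]:|S_A(\rho)-\frac12|\le2\bar\rho^{\,N}\}$ is covered by $k$ intervals of length $C\bar\rho^{\,N/k}$.

Fix $\eta\in(0,\frac12)$. Each point of $\mathcal E\cap[\frac12,\bar\rho]$ lies in such a set for infinitely many $N$, with $A\subseteq\{1,\ldots,N\}$ and $|A|\le\eta N$. There are at most $e^{H(\eta)N}$ choices of $A$, where $H$ is the binary entropy function. For any $t>0$, the series $\sum_Ne^{H(\eta)N}\bar\rho^{\,tN/k}$ converges when $\eta$ is small. Thus $\mathcal E\cap[\frac12,\bar\rho]$ has dimension 0. Since $\bar\rho$ is arbitrary, so does $\mathcal E$.

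*Part (d).* For non-empty $A$, the integer polynomial $2S_A-1$ has constant term $\pm1$ and leading coefficient $-2$. It therefore has no rational root in $(\frac12,1)$.

Let $\rho$ have denominator $Q$, and let $\{j_1<\dots<j_s\}$ attain $s(\rho,\varepsilon)$. Put $j_0=0$ and $j_{s+1}=\infty$. The weight of the first $i$ elements is a multiple of $Q^{-j_i}$ and is not $\frac12$, so

$$\tfrac12Q^{-j_i}\le\varepsilon+\rho^{j_{i+1}-1},\qquad0\le i\le s .$$

Thus $j_{i+1}+1\le C(j_i+1)$ as long as $Q^{-j_i}\ge4\varepsilon$, and the latter inequality fails at or before $i=s$. It follows that $s\ge c\log\log(1/\varepsilon)$ for small $\varepsilon$. Apply inequality (3.2) with $s$ equal to the integer part of a small multiple of $\log\log n$. ∎

### A.4. Proof of theorem 2

It is convenient to count votes for the locally rarer class, taken to be $\Pi_X$ if $q(Z)\le\frac12$ and $\Pi_Y$ otherwise. Put $J_j^\circ=J_j$ or $1-J_j$ in these respective cases, and let $T=T(\rho)=\sum_jw_jJ_j^\circ$. Given $Z$, the $J_j^\circ$ are independent Bernoulli$(\theta)$ variables.

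Let $W$ be the event that the classifier chooses the rarer class, and define the measure $\nu(\cdot)=E\{(1-2\theta)I(\cdot)\}$. Since $P(T=\frac12)=0$, equations (2.1) and (2.2) give

$$\mathrm{err}_{\rm bagg}(\rho)-\mathrm{err}_n=\nu(T>\tfrac12,\ W^c)-\nu(T<\tfrac12,\ W).\tag{A.9}$$

On $\mathcal G$, both events on the right require $|T-\frac12|\le C_1/n$.

Now let $\rho=\frac12$. If $0<T-\frac12\le C_1/n$, the sequence $J^\circ$ starts with a 1 followed by at least $\log_2n-C$ zeros. This event has $\nu$-measure at most $G(\log_2n-C)$. If $0<\frac12-T\le C_1/n$, the sequence starts with a 0 followed by at least $\log_2n-C$ ones. This has probability $O(1/n)$, because $\theta\le\frac12$. We obtain the upper bound in expression (3.4), and also

$$P(|T-\tfrac12|\le C_1/n)\le\max_{0\le t\le1}t(1-t)^{\log_2n-C}+O(1/n)\sim\frac1{e\log_2n}.\tag{A.10}$$

The same bound holds with any constant in place of $C_1$.

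For the resample sizes (3.3), the nearest neighbour has weight at most $\frac12-c/n$. This is immediate without replacement. With replacement it follows from

$$(1-1/m)^{m_1}\ge e^{-m_1/(m-1)}\ge\tfrac12e^{(1-\log2)/(m-1)}$$

and the same inequality for the second sample. For $j\le L$, the total weight beyond rank $j$ is $\rho_1\cdots\rho_j\le2^{1-j}$.

Hence, for a large enough $C$, both $T>\frac12$ and $W^c$ hold almost surely on $\mathcal G$ when $J^\circ$ starts with a 1 followed by $\lfloor\log_2n+C\rfloor$ zeros. The last term of equation (A.9) is $O(n^{-\gamma})$. This proves the lower bound in expression (3.4).

Use construction (A.8) with $q_0=1-q_1=1/\log_2n$. Then $\theta=1/\log_2n$, and expression (3.4) gives $\Delta_n(\frac12)\ge\{1+o(1)\}/(e\log_2n)$.

It remains to bound $\Delta_n(\rho)$ uniformly in $\rho$. If $s(\rho,C/n)\ge2$, inequality (3.2) gives $O\{(\log n)^{-2}\}$. Otherwise some $w_j$ is within $C/n$ of $\frac12$. As $w_j\le\frac14$ for $j\ge2$, this forces $\rho=\frac12+O(1/n)$. Both $\pi$ and $S(\rho)$ are then within $O(1/n)$ of $S(\frac12)$ on $\mathcal G$. They can lead to different decisions only if $|S(\frac12)-\frac12|=O(1/n)$, and expression (A.10) completes the proof. ∎

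To verify the last claim of Section 3.2, restrict attention to the infinitely many $n$ for which the fractional part $\varphi$ of $n\log2$ lies in $[0.1,0.3]$. Then

$$m_1\log(1-1/n)=-\log2+(\varphi-\tfrac12\log2)/n+O(n^{-2})<-\log2 .$$

The classifier is thus the nearest neighbour rule, and $\mathrm{err}_n=\mathrm{err}_{\rm NN}+O(n^{-\gamma})$. On the other hand, $\rho^*=\frac12e^{\varphi/n}$. The vote $S(\rho^*)$ is within $O(1/n)$ of $S(\frac12)$, has first weight at most $\frac12-c/n$, and has weight at most $2^{1-j}$ beyond each rank $j\le L$. These are the only properties of $\pi$ used in proving expression (3.4), so the claim follows.

### A.5. Proof of theorem 3

If condition (4.1) fails, then almost surely either $\theta=0$ or $\theta\ge\eta$, for some $\eta>0$. In the first case $S$ is 0 or 1. Inequalities (A.3) and (A.7) therefore prove part (a).

Assume condition (4.1) from now on. For $k\ge1$ and $\eta\in(0,\frac12)$, we have $\Lambda_k(x)\ge c_{k,\eta}(1-\eta/2)^x$ for $x\ge0$, with $c_{k,\eta}>0$. The contribution to $\Lambda_k(x)$ from $\theta>\eta$ is at most $(1-\eta)^x$, which is negligible in comparison. Since $\eta$ is arbitrary, as $x\to\infty$,

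$$\Lambda_k(x)=e^{-o(x)},\qquad\Lambda_{k+1}(x)=o\{\Lambda_k(x)\},\qquad\Lambda_k\{x+O(1)\}\sim\Lambda_k(x).\tag{A.11}$$

Let $\mathcal C(A,j)$ be the event that $\{i\le j:J_i^\circ=1\}=A$. For non-empty $A$ and $j\ge\max A$, it has probability $\Lambda_{|A|}(j-|A|)$. By expression (A.11),

$$P\{\mathcal C(A,j)\}\sim\nu\{\mathcal C(A,j)\}\sim\Lambda_{|A|}(j)\qquad\text{as }j\to\infty.\tag{A.12}$$

If $A$ is a tie set, then $0<T-\frac12\le\rho^j$ almost surely on this event. The first inequality is strict because $\theta>0$ there, so that $J^\circ$ has infinitely many ones.

*Lemma 5.* Let $\rho$ be a tie point of order $r$, and put $x=\log\varepsilon/\log\rho$. As $\varepsilon\downarrow0$,

$$P(-\varepsilon\le T-\tfrac12\le0)=o\{\Lambda_k(x)\}\quad\text{for every }k\ge1,\tag{A.13}$$

$$P(0<T-\tfrac12\le\varepsilon)\sim\nu(0<T-\tfrac12\le\varepsilon)\sim\omega\Lambda_r(x).\tag{A.14}$$

*Proof.* Fix $k$, and recall that $N=\lfloor x\rfloor$. By lemma 3 and expression (A.11),

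$$P\{|T-\tfrac12|\le\varepsilon,\ |A(J^\circ)|>k\}\le2(2D)^{k+1}\Lambda_{k+1}(N)+\{1-1/(4D)\}^{\lfloor N/D\rfloor}=o\{\Lambda_k(x)\}.$$

Suppose instead that $|T-\frac12|\le\varepsilon$ and $|A(J^\circ)|\le k$. If $\varepsilon$ is small enough in terms of $k$ and $\rho$, expression (A.5) and the compactness property show that $A(J^\circ)$ contains a tie set $A$. Its other elements have total weight at most $3\varepsilon$, so by inequality (A.4) they all exceed $N-D$.

Apart from an event of probability $o\{\Lambda_k(x)\}$, the event $|T-\frac12|\le\varepsilon$ is therefore contained in the union of the events $\mathcal C(A,N-D)$ over the finitely many tie sets of size at most $k$. On these events $T>\frac12$ almost surely, which proves result (A.13).

Taking $k=r$ and using expression (A.12) gives the upper bounds in result (A.14). For the lower bounds, the $\omega$ events $\mathcal C(A,N+1)$ for tie sets of size $r$ are disjoint, and each implies $0<T-\frac12\le\varepsilon$ almost surely. ∎

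*Part (b).* Expression (A.11) shows that $\lambda_n=n^{-o(1)}$, so the complement of $\mathcal G$ is negligible. By lemma 5, the first term on the right of equation (A.9) is at most $\{1+o(1)\}\lambda_n$ and the second is $o(\lambda_n)$, uniformly over roundings.

On $\mathcal G\cap\{0<T-\frac12\le1/n\}$, one of the two roundings in expression (A.2) chooses the commoner class. It is the one with vote $\pi^-$ if $q(Z)\le\frac12$, and the one with vote $\pi^+$ otherwise. The first terms in equation (A.9) for these two roundings thus sum to at least $\{1+o(1)\}\lambda_n$, which gives the lower bound. The statement for $\rho=\frac12$ follows from expressions (3.4) and (A.11), since $G=\Lambda_1-2\Lambda_2$.

*Part (c).* Let $\rho_0>\frac12$ have a tie set $A$ with $S_A'(\rho_0)>0$, and put $x=\log\varepsilon/\log\rho_0$. We first show that

$$\mathrm{err}_{\rm bagg}(\rho_0)-\mathrm{err}_{\rm bagg}(\rho_0-\varepsilon)\ge\{1+o(1)\}\Lambda_{|A|}(x)=\varepsilon^{o(1)}.\tag{A.15}$$

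Equation (A.9) holds for this difference, with $T=T(\rho_0)$ and $W=\{T(\rho_0-\varepsilon)>\frac12\}$. Since $|T(\rho_0-\varepsilon)-T(\rho_0)|\le C\varepsilon$, its last term is $o\{\Lambda_{|A|}(x)\}$ by result (A.13). On $\mathcal C(A,N+i)$, for a sufficiently large fixed $i$ and small $\varepsilon$,

$$T(\rho_0-\varepsilon)\le S_A(\rho_0-\varepsilon)+\rho_0^{N+i}\le\tfrac12-\tfrac12S_A'(\rho_0)\varepsilon+2\rho_0^i\varepsilon<\tfrac12 .$$

Expression (A.12) now gives inequality (A.15).

Let $\mathcal L_k$ be the set of $l$ between 0 and the threshold for which $|\mathrm{err}_n-\mathrm{err}_{\rm bagg}(\rho)|\le n^{-1/k}$ for all $n\ge k$. Every $l$ at which a polynomial rate holds belongs to some $\mathcal L_k$. It suffices to show that each $\mathcal L_k$ is nowhere dense.

As functions of $l$, $\mathrm{err}_n$ is right continuous and $\mathrm{err}_{\rm bagg}$ is continuous. If $\mathcal L_k$ were dense in an open interval, it would therefore contain that interval. By lemma 4, the interval contains an $l_0$ corresponding to a point $\rho_0$ as above.

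The integers $j$ for which the fractional part of $l_0j$ is at least $1-1/j$ form a set of density 0. This set is finite if $l_0$ is rational, and equidistribution applies otherwise. Since $m=np/(1-p)+O(1)$, there are infinitely many $n$ for which neither $m$ nor $n$ lies in this set.

For such $n$, if large, the fractions $l_0$ and $l_0+n^{-3}$ give the same resample sizes and hence the same $\mathrm{err}_n$. Their limiting risks then differ by at most $2n^{-1/k}$. This contradicts inequality (A.15) with $\varepsilon\asymp n^{-3}$. ∎

*Derivation of equation (4.2).* Here $\theta=\{1+\exp(\mu|Z-\mu/2|)\}^{-1}$. As $t\downarrow0$, both $P(\theta\le t)$ and $P(t/2<\theta\le t)$ have the form $\exp[-\{1+o(1)\}(\log t)^2/(2\mu^2)]$. The result follows from

$$(2x)^{-r}(1-1/x)^x\,P\{1/(2x)<\theta\le1/x\}\le\Lambda_r(x)\le P\{\theta\le(\log x)^3/x\}+e^{-(\log x)^3}.$$

### A.6. Proof of theorem 4

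Let $\Psi_B(t)$ be the probability that a binomial$(B,t)$ variable exceeds $B/2$. Then $\Psi_B(1-t)=1-\Psi_B(t)$, and

$$0\le\Psi_B'(t)\le B\binom{B-1}{(B-1)/2}2^{1-B}\le B^{1/2}.$$

The risk $\mathrm{err}_{n,B}$ is given by equation (2.1) with $\Psi_B(\pi)$ in place of the indicator. Lemmas 1 and 2 therefore give

$$\mathrm{err}_{\rm bagg}(\rho)-\mathrm{err}_{n,B}=\int\{I(T>\tfrac12)-\Psi_B(T)\}\,\mathrm d\nu+O(n^{-\gamma}+B^{1/2}/n).$$

Put $\varepsilon=B^{-1/2}$ and $x=\log\varepsilon/\log\rho$. Since $B\le n$, the remainder is $o\{\Lambda_r(x)\}$ by expression (A.11).

Lemma 5 implies that $P(|T-\frac12|\le\delta)\le C\Lambda_r(\log\delta/\log\rho)$ for all $\delta>0$. Also $\Lambda_r(x-y)\le2^y\Lambda_r(x)$ for $y\ge0$, because $\theta\le\frac12$. Hence, for some $c>0$ and all $t\ge1$,

$$P(|T-\tfrac12|\le t\varepsilon)\le Ct^c\Lambda_r(x).$$

Fix a positive integer $t$. By Hoeffding's inequality, the integrand is at most $\exp\{-2B(T-\frac12)^2\}$ in absolute value. The region $|T-\frac12|>t\varepsilon$ therefore contributes at most

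$$C\Lambda_r(x)\sum_{k\ge t}(k+1)^ce^{-2k^2}.$$

By lemma 5 and expression (A.11), all but $o\{\Lambda_r(x)\}$ of the $\nu$-measure of the remaining region lies in $0<T-\frac12\le\varepsilon/t$. That set has measure $\{\omega+o(1)\}\Lambda_r(x)$, and on it the integrand is within $1/t$ of $\frac12$. Divide by $\Lambda_r(x)$, let $B\to\infty$ and then let $t\to\infty$. The final assertion of the theorem follows from expression (A.11). ∎
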